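# The price of equity in metric dispersion with many large groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much total dispersion must be given up for equity when $k$ disjoint groups of $m$ elements are selected from a metric space of diameter at most one. Equity means that, on average over the groups, the members of a group have the same total distance to their group up to $o(m)$. We prove that, as $k,m\to\infty$, an equitable selection with half of the maximum dispersion, up to an additive $o(km^2)$, always exists and can be found in expected polynomial time. The factor one half is best possible, even on a line. When inequity is measured by absolute deviation, we determine the entire asymptotic worst-case frontier between efficiency and equity. The main tool is a linear program that fractionally sorts the elements of any symmetric distance matrix so that consecutive blocks are nearly equitable on average.

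*Keywords:* Equitable dispersion; Maximum dispersion; Price of equity; Linear programming

## 1. Introduction

Let $N$ be a set of $n$ elements with distances $d_{ij}=d_{ji}\in[0,1]$ and $d_{ii}=0$. The instance is *metric* if the triangle inequality holds. Fix integers $k\ge1$ and $m\ge2$ with $km\le n$. A *grouping* $P=(M_1,\dots,M_k)$ consists of $k$ disjoint subsets of $N$, each of size $m$. The dispersion of a member $i$ of a group $M$ is $c(M,i)=\sum_{j\in M}d_{ij}$. The maximum dispersion problem with several groups is

$$Z^*=\max_P Z(P),\qquad Z(P)=\sum_{h=1}^k\sum_{i\in M_h}c(M_h,i).\tag{1}$$

For $k=1$ this is *Maxsum DP*, and for $km=n$ it is maximally diverse grouping. On metric instances, Hassin, Rubinstein and Tamir [9] obtain $Z(P)\ge Z^*/2$ from a maximum weight matching; see also [6].

Objective (1) ignores how dispersion is shared among the members of a group. Prokopyev, Kong and Martinez-Torres [14] introduced measures for this, in particular the differential dispersion $\max_i c(M,i)-\min_i c(M,i)$. They proved that minimizing it (*Min-Diff DP*) is strongly NP-hard, and they proposed studying the balance between efficiency and equity. Later work includes models and heuristics (see, e.g., [12]). Worst-case efficiency losses are known in resource allocation [2] and fair division [4], and envy-based fairness of graph partitions is treated in [11]. We know of no corresponding bound for the equity of dispersion.

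We determine this loss for metric instances with many large groups. Up to additive errors $o(km^2)$ as $k,m\to\infty$, our results are as follows.

- A grouping that is equitable on average and has $Z(P)\ge Z^*/2$ can be found in expected polynomial time (Theorem 4). Thus the guarantee of [9] asymptotically survives the requirement of equity.
- If a total absolute deviation of $\theta Z^*$ is tolerated, the best fraction of $Z^*$ that can be guaranteed is exactly $\min\{1,\frac12+\theta\}$ (Theorem 5). In particular, the price of equity is two.

Equity is required within groups, not between them. No positive fraction can be guaranteed if $k$ is fixed or the triangle inequality is dropped (Proposition 5).

The equity bounds themselves need only symmetry. Any $km$ elements can be split into $k$ groups of size $m$ whose absolute deviations, summed over *all* groups, are at most $m^2/4+4km^{3/2}$. The first term does not depend on $k$, and its constant is optimal.

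The method is a symmetric zero-sum game in which both players order the elements. Its value is found by the classical symmetry argument [7]. The resulting optimality conditions resemble the feedback property of median orders of tournaments [10]. The decomposition they produce is analogous to integral representations by equilibrium measures in logarithmic potential theory [3], but it needs no definiteness of the distance matrix.

Section 2 fixes the measures. Section 3 analyzes the linear program, and Section 4 rounds its solution. Section 5 derives the price of equity, Section 6 gives consequences for graphs, and Section 7 lists open questions.

## 2. Equity measures

For $M\subseteq N$, let $z(M)=\sum_{i<j;\,i,j\in M}d_{ij}$, so that $Z(P)=2\sum_h z(M_h)$. The first three measures below, and their numbering, come from [14].

- *Mean dispersion:* $f_1(M)=z(M)/|M|$.
- *Minsum dispersion:* $f_3(M)=\min_{i\in M}c(M,i)$.
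- *Differential dispersion:* $f_4(M)=\max_{i\in M}c(M,i)-f_3(M)$.
- *Absolute deviation:* $f_5(M)=\min_{\mu\in\mathbb R}\sum_{i\in M}|c(M,i)-\mu|$.

The minimum in $f_5$ is attained at a median, and $f_5(M)\le|M|f_4(M)$. For graphs, $f_5$ is within a factor of two of the degree deviation studied in [13]. The *inequity* of a grouping is

$$I(P)=\sum_{h=1}^k f_5(M_h).$$

Both $Z(P)$ and $I(P)$ lie in $[0,km^2]$. Our error terms are

$$\Gamma=\frac{m^2}{4}+4km^{3/2},\qquad \eta=\frac1{\sqrt k}+\sqrt{\frac{\ln m}{m}}.$$

Both $\Gamma/(km^2)$ and $\eta$ tend to zero when $k,m\to\infty$, at any relative rate.

We say that a grouping is found *efficiently* if a randomized algorithm always returns it with the stated guarantees and, on rational input, runs in expected polynomial time. All existence statements hold for real distances.

Adding a constant to all off-diagonal distances changes neither $f_4$ nor $f_5$. Hence the equity bounds of Section 4 also apply to signed distances, after multiplication by their range.

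## 3. A linear programming model

The triangle inequality is not used in this section or the next. Write $D=(d_{ij})$.

### 3.1. Formulation

Let $\mathcal X$ be the set of doubly stochastic $n\times n$ matrices. We regard $x\in\mathcal X$ as a fractional ordering, where $x_{it}$ is the fraction of element $i$ placed in position $t$. Denote column $t$ by $x^t$. Define vectors $C_t(x)=(C_{it}(x))_{i\in N}$ by

$$C_t(x)=D\Big(\sum_{s<t}x^s+\tfrac12x^t\Big).$$

Thus $C_{it}(x)$ is the total distance from $i$ to everything placed before the middle of position $t$. Consider the linear program

$$\begin{aligned}\max_{x,u,\pi}\quad&\sum_{i\in N}u_i+\sum_{t=1}^n\pi_t\\ \text{s.t.}\quad&u_i+\pi_t\le C_{it}(x),\qquad i\in N,\ t=1,\dots,n;\\ &x\in\mathcal X,\quad u,\pi\in\mathbb R^n.\end{aligned}\tag{2}$$

It has $O(n^2)$ variables and constraints, and it does not involve $k$ or $m$. Its slacks are $r_{it}=C_{it}(x)-u_i-\pi_t\ge0$.

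**Proposition 1.** *The optimal value of (2) is $z(N)$. Every optimal solution satisfies $x_{it}r_{it}=0$ for all $i,t$.*

**Proof.** For $x,x'\in\mathcal X$, define the bilinear form $B(x',x)=\sum_{i,t}x'_{it}C_{it}(x)$. Since $D$ is symmetric and $\sum_t x^t=\mathbf 1$,

$$B(x,x)=\sum_{s<t}\langle x^t,Dx^s\rangle+\tfrac12\sum_t\langle x^t,Dx^t\rangle=\tfrac12\langle\mathbf 1,D\mathbf 1\rangle=z(N).$$

For fixed $x$, duality for the assignment problem shows that the maximum over $u,\pi$ in (2) is $\min_{x'}B(x',x)$. By the minimax theorem, the optimal value is

$$\max_x\min_{x'}B(x',x)=\min_{x'}\max_xB(x',x).$$

Taking $x'=x$ shows that the left side is at most $z(N)$ and that the right side is at least $z(N)$. At an optimum, therefore,

$$\sum_{i,t}x_{it}r_{it}=B(x,x)-\sum_iu_i-\sum_t\pi_t=0.$$

Every term on the left is nonnegative, so every term vanishes. □

### 3.2. Blocks of consecutive positions

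Fix an optimal solution of (2). For $1\le a<b\le n$, the *block*

$$y^{ab}=\tfrac12x^a+x^{a+1}+\dots+x^{b-1}+\tfrac12x^b$$

is a fractional group of total mass $b-a$. Since $Dy^{ab}=C_b-C_a$,

$$(Dy^{ab})_i-(\pi_b-\pi_a)=r_{ib}-r_{ia}.\tag{3}$$

So the slacks at the two ends of a block control its inequity. They can be summed exactly. Put $q_t=\langle x^t,Dx^t\rangle\in[0,1]$, and for any sequence $g$ define

$$T_{ab}(g)=\sum_{a<t<b}(2g_t-g_a-g_b)=\sum_{a<t<b}(t-a)(b-t)(2g_t-g_{t-1}-g_{t+1}).\tag{4}$$

The second equality follows by comparing coefficients.

**Proposition 2.** *For all $a<b$,*

$$0\le\sum_i y^{ab}_i(r_{ia}+r_{ib})=\tfrac14(q_a-q_b)+T_{ab}(\pi).\tag{5}$$

**Proof.** The inequality holds because slacks are nonnegative. Let $w_a=w_b=\frac12$, and let $w_t=1$ for $a<t<b$. By Proposition 1, the sum in (5) equals

$$\sum_{t=a}^b w_t\sum_i x_{it}(r_{ia}+r_{ib}-2r_{it})=\sum_{t=a}^b w_t\langle x^t,C_a+C_b-2C_t\rangle+T_{ab}(\pi).$$

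Here the variables $u_i$ cancel, as do the contributions of $t=a$ and $t=b$ to the terms in $\pi$. By the definition of $C_t$,

$$C_a+C_b-2C_t=\sum_{s=a}^b\operatorname{sgn}(s-t)\,w_sDx^s+\tfrac12\big(1_{t=a}-1_{t=b}\big)Dx^t.$$

The first part contributes $\sum_{s,t}\operatorname{sgn}(s-t)w_sw_t\langle x^t,Dx^s\rangle$, which is zero because $D$ is symmetric. The second part contributes $(q_a-q_b)/4$. □

Let $H$ be the least concave majorant of $\pi$ on $\{1,\dots,n\}$, and put $\varphi=H-\pi\ge0$.

**Proposition 3.** *The sequence $\pi$ has the following properties:*

*(a) $0\le\pi_{t+1}-\pi_t\le1$ for $1\le t<n$;*

*(b) $\pi_n-\pi_1\ge\max\{f_1(N),f_3(N)\}-1$;*

*(c) $\sum_t\varphi_t\le1/8$.*

**Proof.** (a) Apply (3) to the block $y^{t,t+1}$. It has mass one, so all entries of $Dy^{t,t+1}$ lie in $[0,1]$. An element with $x_{it}>0$ has $r_{it}=0$, which gives the upper bound. An element with $x_{i,t+1}>0$ has $r_{i,t+1}=0$, which gives the lower bound.

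(b) Choose $i$ with $x_{in}>0$. Then $r_{in}=0$. Since $y^{1n}=\mathbf 1-\frac12(x^1+x^n)$, equation (3) gives

$$\pi_n-\pi_1\ge(Dy^{1n})_i\ge c(N,i)-1\ge f_3(N)-1.$$

Moreover, $u_i+\pi_1\le C_{i1}\le\frac12$ for every $i$. By Proposition 1 and part (a),

$$z(N)=\sum_i(u_i+\pi_1)+\sum_t(\pi_t-\pi_1)\le\frac n2+n(\pi_n-\pi_1).$$

Hence $\pi_n-\pi_1\ge f_1(N)-\frac12$.

(c) The sequence $\varphi$ vanishes at $1$ and $n$. If $a<b$ are consecutive zeros of $\varphi$, then $H$ is affine on $[a,b]$. Thus $T_{ab}(\pi)=-2\sum_{a<t<b}\varphi_t$, and (5) yields $\sum_{a<t<b}\varphi_t\le(q_a-q_b)/8$. These bounds telescope to $(q_1-q_n)/8\le1/8$. □

**Theorem 1.** *Let $1=a_0<a_1<\dots<a_\ell=n$ be any integers with $a_h-a_{h-1}\le L$ for all $h$. Put $y^h=y^{a_{h-1}a_h}$ and $\mu_h=\pi_{a_h}-\pi_{a_{h-1}}$. Then $\sum_h y^h\le\mathbf 1$, $\mu_h\in[0,L]$, and*

$$\sum_{h=1}^{\ell}\sum_i y_i^h\,\big|(Dy^h)_i-\mu_h\big|\le\frac{L^2+L}{4},\tag{6}$$

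$$\sum_{h=1}^{\ell}\mu_h\ge\max\{f_1(N),f_3(N)\}-1.\tag{7}$$

**Proof.** We have $\sum_h y^h=y^{1n}\le\mathbf 1$. The bounds on $\mu_h$ and inequality (7) follow from Proposition 3(a) and (b).

By Proposition 3(a), the slopes of $H$ lie in $[0,1]$. Therefore the numbers $\kappa_t=2H_t-H_{t-1}-H_{t+1}$, for $1<t<n$, are nonnegative and have sum at most one. If $b-a\le L$, the two expressions in (4) give

$$T_{ab}(\pi)=T_{ab}(H)-T_{ab}(\varphi)\le\frac{L^2}{4}\sum_{a<t<b}\kappa_t+(L-1)(\varphi_a+\varphi_b).$$

By (3) and (5), the block with ends $a,b$ contributes at most $\frac14(q_a-q_b)+T_{ab}(\pi)$ to (6). Now sum over the blocks. The terms in $q$ telescope, each $\kappa_t$ occurs at most once, and each $\varphi_t$ occurs at most twice. By Proposition 3(c), the total is at most

$$\frac14+\frac{L^2}{4}+\frac{L-1}{4}=\frac{L^2+L}{4}.\qquad\square$$

## 4. Rounding to 0–1 solutions

In this section $n=km$, so every element must be placed. We use independent randomized rounding [15]. Given blocks as in Theorem 1, each element $i$ independently joins at most one of the sets $X_1,\dots,X_\ell$, choosing $X_h$ with probability $y_i^h$.

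The size $|X_h|$ has mean $a_h-a_{h-1}$, and $c(X_h,i)=\sum_{j\in X_h}d_{ij}$ has mean $(Dy^h)_i$. Both are sums of independent variables in $[0,1]$, and both have variance at most $a_h-a_{h-1}$. Since $d_{ii}=0$, the variable $c(X_h,i)$ is independent of the event $i\in X_h$.

### 4.1. Absolute deviation

**Theorem 2.** *For any symmetric distances in $[0,1]$ on $n=km$ elements, one can efficiently find a grouping with*

$$I(P)\le\Gamma,\qquad Z(P)\ge m\max\{f_1(N),f_3(N)\}-2\Gamma.$$

**Proof.** Apply Theorem 1 with $L=m$, $a_0=1$ and $a_h=hm$ for $1\le h\le k$. The first block has mass $m-1$ and the others have mass $m$. In both cases the size error $e_h=\big||X_h|-m\big|$ satisfies $\mathbb Ee_h^2\le m$.

Remove arbitrary surplus elements from the sets that are too large. Use them, together with the unassigned elements, to fill the sets that are too small. This produces groups $M_h$ of size $m$.

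The dispersion of an element of $M_h\cap X_h$ changes by at most $e_h$. Each of the at most $e_h$ added elements has $|c(M_h,i)-\mu_h|\le m$. Hence

$$W:=\sum_h\sum_{i\in M_h}|c(M_h,i)-\mu_h|\le\sum_h\sum_{i\in X_h}|c(X_h,i)-\mu_h|+2m\sum_he_h.$$

By the independence and variance bounds above, and by (6),

$$\mathbb EW\le\sum_{h,i}y_i^h\Big(|(Dy^h)_i-\mu_h|+\sqrt m\Big)+2km^{3/2}\le\frac{m^2+m}{4}+3km^{3/2}\le\Gamma-\tfrac34km^{3/2}.$$

Markov's inequality gives $\Pr(W\le\Gamma)\ge3/(\sqrt m+16)$. Since $W$ is computable, we repeat the rounding until $W\le\Gamma$. Then $I(P)\le W$ and $Z(P)\ge m\sum_h\mu_h-W$. The theorem follows from (7) and $m\le\Gamma$. □

### 4.2. Differential dispersion

A single badly placed element can spoil $f_4$. We therefore round slightly larger blocks and discard their worst members.

**Theorem 3.** *There is an absolute constant $K$ such that, for any symmetric distances in $[0,1]$ on $n=km$ elements, one can efficiently find a grouping with*

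$$\frac1k\sum_{h=1}^k f_4(M_h)\le K\eta m,\qquad Z(P)\ge m\max\{f_1(N),f_3(N)\}-K\eta km^2.$$

**Proof.** Let $\sigma=\lceil7\eta m\rceil$, so that $\sigma\le8\eta m$. If $\sigma>m$, then $\eta>1/7$ and every grouping satisfies the claim with $K=7$. Assume $\sigma\le m$.

Put $k'=\lfloor(n-1)/(m+\sigma)\rfloor$. Then

$$1\le k-k'\le k\sigma/m+1=O(\eta k).$$

Take $a_h=1+h(m+\sigma)$ for $0\le h\le k'$, and add $n$ as a last cut point if necessary. Apply Theorem 1 with $L=2m$.

Let $\xi$ be $|X_h|$ or $c(X_h,i)$, minus its mean. Its variance is at most $2m$, so Bernstein's inequality gives

$$\Pr(|\xi|>\sigma/2)\le2\exp\Big(-\frac{\sigma^2/4}{4m+\sigma/3}\Big)\le2m^{-2}.\tag{8}$$

By the Cauchy–Schwarz inequality, $\mathbb E(|\xi|-\sigma)_+\le(2m\cdot2m^{-2})^{1/2}\le2$, where $v_+=\max\{v,0\}$. Define

$$A_h=\sum_{i\in X_h}\big(|c(X_h,i)-\mu_h|-\sigma\big)_+.$$

The blocks have total mass at most $km$, so (6) gives $\mathbb E\sum_hA_h\le2m^2+2km$.

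Call an index $h\le k'$ *good* if $\big||X_h|-(m+\sigma)\big|\le\sigma/2$. For good $h$, let $M_h$ consist of the $m$ elements of $X_h$ with the smallest deviations $|c(X_h,i)-\mu_h|$.

At least $\sigma/2$ elements are discarded, and each has a deviation at least as large as that of any retained element. Every retained deviation is therefore at most $\sigma+2A_h/\sigma$. At most $3\sigma/2$ elements are discarded, so

$$|c(M_h,i)-\mu_h|\le\varepsilon_h:=3\sigma+2A_h/\sigma\qquad(i\in M_h).$$

Split all remaining elements arbitrarily into groups of size $m$, and let $\beta$ be the number of these groups. By (8), $\mathbb E\beta\le k-k'+2k/m^2=O(\eta k)$. Hence $Y=\beta m+\sum_{h\text{ good}}\varepsilon_h$ satisfies

$$\mathbb EY=O\Big(\eta km+\frac{m+k}{\eta}\Big)=O(\eta km),$$

where we used $\eta^2\ge1/k$ and $\eta^2\ge(\ln2)/m$. Repeat the rounding until $Y$ is at most twice this bound. Each trial succeeds with probability at least $1/2$.

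The sum of $f_4$ over all groups is at most $2Y$. There are at most $k'+1\le k$ blocks, so at most $\beta$ of them are not good, and each has $\mu_h\le2m$. Consequently

$$Z(P)\ge m\sum_{h\text{ good}}(\mu_h-\varepsilon_h)\ge m\sum_h\mu_h-2mY.$$

Inequality (7) completes the proof. □

Applying Theorem 3 to any $m\lfloor n/m\rfloor$ elements and keeping the best group gives an algorithm for the original Min-Diff DP.

**Corollary 1.** *For symmetric distances in $[0,1]$ and $2\le m\le n$, one can efficiently find a set $M$ of size $m$ with $f_4(M)=O\big(m\sqrt{m/n}+\sqrt{m\ln m}\big)$.*

## 5. The price of equity

### 5.1. Metric instances

We return to the general case $km\le n$. The next proposition is the standard matching argument for metric dispersion [5,6,9].

**Proposition 4.** *In a metric instance, every set $M$ of size $m$ satisfies $mf_3(M)\ge z(M)$ and $f_5(M)\le z(M)$. Moreover, a set $S$ of size $km$ with $mf_3(S)\ge Z^*/2$ can be found in polynomial time.*

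**Proof.** If $Q$ is a matching inside a set $S$ and $i\in S$, then

$$c(S,i)\ge\sum_{\{j,l\}\in Q}(d_{ij}+d_{il})\ge\sum_{\{j,l\}\in Q}d_{jl}.\tag{9}$$

A uniformly random matching with $\lfloor m/2\rfloor$ edges in $M$ contains each pair with probability at least $1/m$. So $M$ contains a matching of weight at least $z(M)/m$, and (9) gives $mf_3(M)\ge z(M)$. Choosing $\mu=f_3(M)$ now gives $f_5(M)\le2z(M)-mf_3(M)\le z(M)$.

Combining such matchings over the groups of an optimal solution of (1) gives a matching of weight at least $Z^*/(2m)$ with at most $\lfloor km/2\rfloor$ edges. Compute a maximum weight matching with exactly $\lfloor km/2\rfloor$ edges in $N$. Its weight is also at least $Z^*/(2m)$, because distances are nonnegative. Let $S$ be any set of size $km$ containing its endpoints, and apply (9). □

**Theorem 4.** *For every metric instance of diameter at most one, one can efficiently find groupings $P$ and $P'$ such that*

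$$I(P)\le\Gamma,\qquad Z(P)\ge\tfrac12Z^*-2\Gamma,$$

$$\frac1k\sum_{M\in P'}f_4(M)\le K\eta m,\qquad Z(P')\ge\tfrac12Z^*-K\eta km^2.$$

**Proof.** Apply Theorems 2 and 3 to the set $S$ of Proposition 4. □

### 5.2. The efficiency–equity frontier

Fix $\theta\ge0$. Call a ratio $\rho$ *attainable* if, for every $\varepsilon>0$ and all sufficiently large $k$ and $m$, every metric instance of diameter at most one has a grouping with

$$I(P)\le\theta Z^*+\varepsilon km^2,\qquad Z(P)\ge\rho Z^*-\varepsilon km^2.$$

**Theorem 5.** *The largest attainable ratio is $\min\{1,\frac12+\theta\}$. More precisely:*

*(a) Given a metric instance of diameter at most one, a grouping $P_0$ and $\theta\in[0,\frac12]$, one can efficiently find a grouping with*

$$I(P)\le\theta Z(P_0)+\Gamma,\qquad Z(P)\ge\big(\tfrac12+\theta\big)Z(P_0)-4\Gamma.$$

*(b) For every integer $1\le p\le m/2$, there is an instance on a line with $Z^*=2kp(m-p)$ in which every grouping satisfies*

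$$Z(P)\le\frac{Z^*}{2(1-p/m)}+I(P).$$

**Proof.** (a) Write $Z_0=Z(P_0)$. Keep a longest initial sequence of groups of $P_0$ whose contribution $Z_1$ to $Z_0$ is at most $2\theta Z_0$. Each group contributes at most $m^2$, so $Z_1\ge2\theta Z_0-m^2$. By Proposition 4, the kept groups have total inequity at most $Z_1/2\le\theta Z_0$.

If any groups remain, regroup their union by Theorem 4. This adds at most $\Gamma$ to the inequity, and

$$Z(P)\ge Z_1+\tfrac12(Z_0-Z_1)-2\Gamma\ge\big(\tfrac12+\theta\big)Z_0-\tfrac12m^2-2\Gamma.$$

Since $m^2/2\le2\Gamma$, part (a) follows.

(b) Let $n=km$. Place $kp$ elements at the point $1$ and the others at $0$. Suppose a group $M$ has $j$ elements at $1$, and put $j'=\min\{j,m-j\}$. Then $j'$ members have dispersion $m-j'$, and the others have dispersion $j'$. Hence

$$2z(M)=2j'(m-j'),\qquad f_5(M)=j'(m-2j').\tag{10}$$

The difference is $j'm\le jm$. Summing over the groups gives $Z(P)-I(P)\le kpm$. By concavity of $j(m-j)$, the optimum of (1) has $j=p$ in every group. So $Z^*=2kp(m-p)$, which proves (b).

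Finally, part (a) with an optimal $P_0$ shows that $\min\{1,\frac12+\theta\}$ is attainable. For the converse, take $p=\lfloor\alpha m\rfloor$ in (b), with $\alpha\in(0,\frac12)$ fixed. Then $Z^*/(km^2)$ tends to a positive limit. Letting $k,m\to\infty$ and then $\varepsilon\to0$ shows that an attainable ratio is at most $1$ and at most $\theta+1/(2-2\alpha)$. Now let $\alpha\to0$. □

Since $f_5(M)\le mf_4(M)$, part (b) also shows that the factor $1/2$ is optimal in the differential dispersion part of Theorem 4.

### 5.3. Limits of the guarantees

**Proposition 5.**

*(a) There are metric instances with $n=km$ in which every grouping has $I(P)=\frac{m-2}{2}\lfloor m/2\rfloor$. Thus the bound $I(P)\le\Gamma$ is asymptotically optimal when $m\to\infty$ and $k=o(\sqrt m)$.*

*(b) For fixed $k$ and $m\to\infty$, there are metric instances with $Z^*=\Omega(m^2)$ in which every grouping satisfies $Z(P)\le3I(P)$.*

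*(c) If the triangle inequality is not required, then for every integer $1\le p\le m/2$ there are instances with $Z^*=2kp(m-p)$ in which every grouping satisfies $Z(P)\le3I(P)+8kp^2$.*

**Proof.** (a) Give $\lfloor m/2\rfloor$ elements the value $v_i=1$ and the others the value $v_i=0$. Put $d_{ij}=(v_i+v_j)/2$ for $i\ne j$. The triangle inequality holds, and for $i\in M$,

$$c(M,i)=\frac{m-2}{2}v_i+\frac12\sum_{j\in M}v_j.$$

The elements of value one never form a strict majority of a group. Each of them therefore contributes $(m-2)/2$ to $I(P)$.

(b) Place $\lfloor m/4\rfloor$ elements at the point $1$ and all others at $0$. By (10), $Z^*=\Omega(m^2)$. Every group has $j\le m/4$, so (10) also gives $2z(M)\le3f_5(M)$.

(c) Let $D$ be the adjacency matrix of $k$ disjoint copies of $K_{p,m-p}$. Then $Z^*=2kp(m-p)$. In each copy, mark a side of size $p$.

Suppose a group has $j\le m/4$ marked elements and spans $z$ edges. Its marked and its unmarked elements each have total degree $z$. For every $\mu$, the total deviation from $\mu$ is therefore at least

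$$|z-j\mu|+\frac{j}{m-j}\,|z-(m-j)\mu|\ge\Big(1-\frac{j}{m-j}\Big)z\ge\frac23z.$$

These groups contribute at most $3I(P)$ to $Z(P)$.

At most $4kp/m$ groups have more than $m/4$ marked elements. Each spans at most $pm$ edges, since unmarked elements have degree at most $p$. Together they contribute at most $8kp^2$. □

By (b), and by (c) with $p/m$ a small constant, both the growth of $k$ and the triangle inequality are needed for a bounded price of equity.

Symmetry is needed even for equity alone. If $d_{ij}=1$ for $i<j$ and $d_{ij}=0$ otherwise, the members of every group have dispersions $0,1,\dots,m-1$.

## 6. Graph-theoretic interpretation

Let $D$ be the adjacency matrix of a graph $G$ with $e(G)$ edges. Then $c(M,i)$ is the degree of $i$ in the induced subgraph $G[M]$, and $f_4(M)=\Delta(G[M])-\delta(G[M])$. Since $f_1(N)=e(G)/n$, Theorems 2 and 3 give the following.

**Corollary 2.** *For every graph $G$ on $km$ vertices, one can efficiently find partitions into $k$ parts of size $m$ of each of the following two kinds.*

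*(a) At least $e(G)/(2k)-\Gamma$ edges lie inside the parts, and there are integers $\nu_1,\dots,\nu_k$ with*

$$\sum_h\sum_{i\in M_h}\big|\deg_{G[M_h]}(i)-\nu_h\big|\le\Gamma.$$

*(b) At least $e(G)/(2k)-K\eta km^2$ edges lie inside the parts, and the average of $\Delta(G[M_h])-\delta(G[M_h])$ is at most $K\eta m$.*

By (a), $\lceil1/\varepsilon\rceil$ equal parts suffice for an average degree deviation of at most $\varepsilon m$, provided that $m\ge32/\varepsilon^2$. In contrast, Garbe and Hladký [8] show that nearly constant degrees *between* most pairs of parts can require a tower-type number of parts.

For fixed density $p$ and small $\varepsilon$, Alon, Krivelevich and Sudakov [1] find one induced subgraph with $\Delta\le(1+\varepsilon)\delta$ on a fraction $\frac12(\varepsilon/6)^{144\varepsilon^{-2}\ln(1/p)}$ of the vertices. Part (b) finds one efficiently on a polynomial fraction.

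To see this, suppose $\varepsilon\le1$ and $K\eta\le\varepsilon p/20$. Since $e(G)\ge pn^2/4$, the minimum degrees of the parts sum to at least $pkm/4-3K\eta km\ge pkm/10$. The differences $\Delta-\delta$ sum to at most $\varepsilon pkm/20$. So some part has $\Delta\le(1+\varepsilon)\delta$. When $m$ is large, the condition on $\eta$ can be met with $k=O(\varepsilon^{-2}p^{-2})$.

## 7. Conclusion

For metric instances with many large groups, equity within groups costs asymptotically at most half of the maximum dispersion, and it can cost that much. A matching, one linear program and randomized rounding attain the bound. For absolute deviation, the worst-case trade-off is linear between this point and full efficiency.

Several questions are not settled here. We do not claim that the rounding term $km^{3/2}$ or the rate $\eta$ is optimal. For differential dispersion we have determined only the equitable endpoint of the frontier. Our error bounds give no information when $m$ is a small constant. Finally, the cancellation in Proposition 2 uses a single symmetric matrix, so equity under several distance scenarios at once appears to need a different argument.
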